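# Fair scheduling of divisible subbands in a random environment: the stability threshold without time-scale separation

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study Proportional Fair and the other $\alpha$-fair schedulers when users arrive at random and leave after a finite transfer. The scheduler keeps exponentially smoothed throughputs, and nothing is assumed about the relative speeds of smoothing, fading and flow dynamics. Each of finitely many subbands can be divided among users within a slot. Rates are bounded above and away from zero. They are driven by stationary mixing processes, one per user and a finite-valued one common to all. Arrivals are Poisson and sizes have finite mean. (1) We determine the exact stability threshold. There is a load $\rho$, which depends on the sizes only through their means, such that the system is stable if $\rho<1$ and unstable if $\rho>1$. (2) For $\rho>1$ we find the almost sure growth rate of every class. (3) For exchangeable subbands and no common environment, we give $\rho$ in closed form through the discounted running maximum of the rate. (4) We show that $\rho$ tends to the smallest achievable load as the averaging window grows, whereas for a fixed window the stability region need not even be convex.

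## I. INTRODUCTION

Cellular base stations exploit fading by giving resources to users whose channels are momentarily good. The standard rule is Proportional Fair (PF), which favors users whose current rate is high compared with a moving average of their own throughput. A basic question about PF is how much traffic it can carry.

For a fixed set of backlogged users and a long averaging window, PF and other gradient schedulers maximize a sum of utilities [4], [5]. They need not stabilize the packet queues of unsaturated users [6]. At the flow level, where users come and go, the standard analysis assumes that channels and moving averages equilibrate between arrivals and departures. Under this time-scale separation, utility-based schedulers are stable whenever stability is possible [2], [3]. Related averaged models are used for mobility [12] and for networks with non-exponential sizes [14], [15].

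Ayesta, Erausquin, Jonckheere and Verloop [1] removed the separation assumption for schedulers that look only at the current population and channel states. They took i.i.d. channels and geometric sizes, and obtained stability conditions and overload growth rates. Other flow-level results without separation concern MaxWeight and workload-based rules [9], [10]. The largest stability region in a common random environment is described in [11].

These results leave out PF, whose decisions depend on the past. The omission matters because the separation assumption is least accurate in a crowded cell, which is where stability is decided. Simulations with few users also show that the gain of PF depends on the product of window length and Doppler frequency [8]. We know of no earlier exact flow-level stability condition for PF with a fixed window over fading channels.

We obtain such a condition for the multi-carrier form of PF [7], [8], and for all $\alpha$-fair schedulers, when subbands can be divided within a slot. Fair scheduling in multi-carrier systems is left for future study in [1, Remark 2]. We allow channels that are correlated over time, across subbands and across users, and sizes with any finite-mean distribution. We require mixing channels, Poisson arrivals, and rates bounded above and away from zero.

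First, we identify a load $\rho$ and prove stability for $\rho<1$ (Theorem V.2). The load is the eigenvalue of a monotone homogeneous map built from the behavior of a single user.

Second, for $\rho>1$ we prove that every class grows linearly, at a rate given by a fixed-point equation (Theorem V.3). The critical case $\rho=1$ is not treated.

Third, we compute $\rho$ when subbands are exchangeable and users fade independently (Corollary VI.1). Consider PF on one band, with window $\tau$ and continuous rate processes $R_k$. As the slot length tends to zero, the load tends to
$$\sum_k \frac{\sigma_k}{\mathbb E\big[\sup_{s\ge0}e^{-s/\tau}R_k(-s)\big]},$$
where $\sigma_k$ is the traffic offered by class $k$. The peak rate in the maximum stability condition of [1], [2] is thus replaced by an expected *discounted* peak rate.

Fourth, we prove that the maximum stability region is recovered as the window grows (Proposition VI.3). For every fixed window we give an example in which the region of PF is not convex.

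As in [1], [13], monotonicity is central. The methods of those papers do not apply here, because the drift depends on the proportions of the classes and so has no uniform limits. Our one-slot comparison is a quantitative version of the gross-substitutes argument for markets [18]. The order arguments for fixed points are standard [19], [21], and the overload equation has the form known for processor sharing and bandwidth sharing [16], [17]. Two further steps carry the proof. A counting argument shows that departures cannot bias the channels of the remaining users for long. An $L^1$ bound for maxima of convolutions replaces a Lyapunov function.

Sections II and III present the model and the policies. Section IV studies crowded cells and defines the load. Section V contains the main theorems, Section VI evaluates the load, and Section VII gives examples.

## II. MODEL DESCRIPTION

Time is slotted, and slot $t$ ends at time $t$. There are $F$ subbands and $K$ classes. At each time $t=1,2,\dots$, a Poisson number of class-$k$ users arrives, with mean $\lambda_k>0$. User $i$ has class $k(i)$, arrival time $t_i$ and size $B_i>0$. We write $\mathbb P_k$ and $\mathbb E_k$ for a generic class-$k$ user, and assume
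$$\sigma_k:=\lambda_k\mathbb E_kB<\infty .$$
Put $\lambda=\sum_k\lambda_k$.

A common environment $(\Theta(t))_{t\in\mathbb Z}$ takes values in a finite set $\mathcal E$. User $i$ has its own channel process $(\xi_i(t))_{t\in\mathbb Z}$ with values in $[r,1]^{\{1,\dots,F\}\times\mathcal E}$, where $r>0$. Its rate on subband $f$ in slot $t$ is
$$R_{i,f}(t)=\xi_i(t)(f,\Theta(t)).$$
The laws of $B_i$ and $\xi_i$ depend only on the class. The arrival counts, sizes, channel processes and environment are independent.

The processes $\Theta$ and $\xi_i$ are stationary and mixing. That is, the covariance of two bounded functions of the path tends to zero when one of them is shifted far in time. No rate of mixing is required. If $\mathcal E$ is a single point, we say that there is no common environment.

Let $I(t)$ be the set of users present at time $t$, after arrivals and departures. Let $X(t)$ count them by class, and put $N(t)=|X(t)|$. Here $|\cdot|$ is the $l_1$ norm, and inequalities between vectors are coordinatewise. Unless stated otherwise, the system starts empty.

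In slot $t$, user $i\in I(t-1)$ receives a fraction $y_{i,f}(t)\ge0$ of subband $f$, with $\sum_i y_{i,f}(t)=1$ if the system is not empty. Its allocation is $D_i(t)=\sum_fR_{i,f}(t)y_{i,f}(t)$. It leaves at the end of the slot in which its cumulative allocation reaches $B_i$.

**Definition 1.** *The system is stable if, almost surely,*
$$\liminf_{t\to\infty}\frac1t\,\#\{s\le t:N(s)=0\}>0 .$$

If the common environment is absent or i.i.d., the empty times form a renewal process. Stability is then positive recurrence of the empty state.

**Remark 1 (Scope of the model).** Mixing channels include i.i.d. sequences and stationary irreducible aperiodic finite Markov chains. They also include functions of stationary Gaussian processes whose covariance tends to zero, such as correlated Rayleigh fading with rates clipped to $[r,1]$. The common environment can represent interference from other cells. Divisibility idealizes an OFDMA system with many resource units per subband. It distinguishes our model from that of [1], which serves one user per slot.

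## III. POLICIES

Fix $\alpha>0$ and $\beta\in(0,1)$, and put $\gamma=1-\beta$. The averaging window is $1/\beta$. Let $U$ satisfy $U'(T)=T^{-\alpha}$.

**Definition 2 ($\alpha$-fair scheduler).** *Each user has a smoothed throughput, equal to a constant $T^0\in[0,1]$ on arrival and updated by*
$$T_i(t)=\gamma T_i(t-1)+\beta D_i(t).$$
*In each slot the fractions are chosen to maximize $\sum_iU(T_i(t))$. The case $\alpha=1$ is PF.*

By strict concavity, the $T_i(t)$ and $D_i(t)$ are unique. Summing the recursion gives
$$\sum_{s=t'+1}^tD_i(s)=\sum_{s=t'+1}^tT_i(s)+\frac\gamma\beta\big(T_i(t)-T_i(t')\big).\tag{1}$$

We write the optimality conditions in a form that also covers a continuum of users. Put $Q_f=R_f^{1/\alpha}$ and $q=r^{1/\alpha}$.

**Definition 3 (Levels and responses).** *A population is a finite measure $\mu$ on a set of users. Each user has rates $R_f\in[r,1]$ and a carried-over throughput $a\ge0$, where $a$ is a bounded function. A response to levels $z\in(0,\infty)^F$ is a measurable choice of $y\in[0,\infty)^F$ for every user such that $T:=a+\beta\sum_fR_fy_f$ satisfies*
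$$T\ge z_fQ_f\ \text{ for all }f,\qquad\text{with equality if }y_f>0.\tag{2}$$
*Its usage of subband $f$ is $s_f=\int y_f\,d\mu$. The levels clear the population if some response has $s_f=1$ for all $f$.*

A response always exists, and the only freedom in it is how ties between subbands are split. Every response satisfies
$$T=\max\{a,\max_fz_fQ_f\},\qquad y_f\le z_f/(\beta r).\tag{3}$$
Consequently, if $z$ clears a population of mass $n$, then
$$\frac{\beta r}{n}\le z_f\le\frac1{qn}\int T\,d\mu,\qquad \int T\,d\mu\le\int a\,d\mu+\beta F.\tag{4}$$

The Kuhn–Tucker conditions say that the scheduler uses levels $z(t)$ that clear the counting measure on $I(t-1)$, with $a_i=\gamma T_i(t-1)$. Up to the factor $\beta$, the multiplier of subband $f$ is its *price* $p_f=z_f^{-\alpha}$.

Below, $C$ denotes a constant that depends only on the parameters of the model and may change from line to line. By (3) and (4), $T_i(t+1)\ge q\beta r/N(t)$ for $i\in I(t)$. A user's total allocation is at most $B_i+F$, so (1) gives
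$$\sum_{t:\,i\in I(t)}\frac1{N(t)}\le C(1+B_i).\tag{5}$$

**Lemma III.1.** *Let $y,y'$ be responses to $z,z'$ for the same measure and rates, with carried-over throughputs $a,a'$. Put $c_*=\max_fz_f/z'_f$. For every $c>0$,*
$$\min_f(cs'_f-s_f)\le C_0\Big[(c-c_*)^++\int(a-ca')^+d\mu\Big].\tag{6}$$
*The constant $C_0\ge1$ depends only on $\alpha,\beta,r$, an upper bound on the mass, and positive lower and upper bounds on $z'$.*

**Proof:** Let $S=\{f:z_f=c_*z'_f\}$. For each user put
$$v=\sum_{f\in S}p'_fy_f,\qquad v'=\sum_{f\in S}p'_fy'_f .$$
Suppose $v'>0$. Then $T'=z'_fQ_f$ for some $f\in S$, so $T\ge c_*T'$. If $y_g>0$, then
$$c_*T'\le T=z_gQ_g\le c_*z'_gQ_g\le c_*T'.$$
Hence $g\in S$ and $p'_g=R_g(T')^{-\alpha}$. It follows that
$$\beta v=(T')^{-\alpha}(T-a)\ge(T')^{-\alpha}(c_*T'-a).$$
By (2), we also have $\beta v'\le(T')^{-\alpha}(T'-a')$. Therefore
$$\beta(cv'-v)\le(T')^{-\alpha}\big[(c-c_*)^+T'+(a-ca')^+\big],$$
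where $q\min_fz'_f\le T'\le\max_fz'_f$. If $v'=0$, then $cv'-v\le0$. Integrating over users bounds $\sum_{f\in S}p'_f(cs'_f-s_f)$, and (6) follows. □

**Lemma III.2.** *Every nonzero population is cleared by exactly one vector of levels. If two populations have the same rates, $\mu\ge\mu'$, and $a\le a'$ holds $\mu'$-almost everywhere, then their clearing levels satisfy $z\le z'$.*

**Proof:** For the comparison, compute both usages under $\mu'$, so that $s_f\le1=s'_f$. Then (6) gives $c_*<c$ for every $c>1$. This also proves uniqueness.

For existence, define for each user
$$V(p)=\max_{y\ge0}\{U(a+\beta R\cdot y)/\beta-p\cdot y\}.$$
This function is convex and locally Lipschitz in $p>0$, uniformly over users. Its subgradients are the negatives of the maximizers, and the maximizers are the solutions of (2). For such functions, the subgradients of $\int V\,d\mu$ are the integrals of measurable selections of subgradients [20, Theorem 2.7.2].

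Minimize $\sum_fp_f+\int V\,d\mu$ over the box of prices with $\epsilon\le z_f\le1/\epsilon$. At the minimum there is a response with $s_f\ge1$ whenever $z_f<1/\epsilon$, and $s_f\le1$ whenever $z_f>\epsilon$. For small $\epsilon$, (3) excludes $z_f=\epsilon$. Thus all $s_f\le1$, so the upper bounds in (4) hold and exclude $z_f=1/\epsilon$. Hence all $s_f=1$. □

**Corollary III.3.** *Adding users to the input never makes another user leave earlier.*

**Proof:** We argue by induction on time. Suppose the larger system contains all users of the smaller one, and their smoothed throughputs so far are no larger. By Lemma III.2 and (3), their next throughputs are no larger. By (1), neither are their cumulative allocations. □

## IV. THE SATURATED SYSTEM AND CONVERGENCE

We first replace the users by a permanent continuum, and then show that this describes a crowded cell most of the time.

### A. The saturated system and the load

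A *trajectory* is a sequence of levels $z(t)$ and responses in which $a=\gamma T(t-1)$ in slot $t$. Put $z_-=\beta r/2$ and $z_+=2(F+1)/q$.

**Lemma IV.1.** *Consider two trajectories with the same rates and the same measure, of mass at most one. Suppose that all levels lie in $[z_-,z_+]$, all usages lie in $[1-\delta,1+\delta]$, and $\int T(0)\,d\mu$ and $\int T'(0)\,d\mu$ are at most $z_+$. Then*
$$|z(t)-z'(t)|+\int|T(t)-T'(t)|\,d\mu\le C(\delta+\vartheta^t),$$
*where $\vartheta\in(\gamma,1)$ depends only on the model.*

**Proof:** We may assume $\delta\le1/2$, since the left side is bounded. Choose $H$ with $\gamma^Hz_+\le qz_-$. By (3), for $t\ge H$,
$$T(t)=\max\Big\{\gamma^tT(0),\ \max_{0\le u<H,\,f}\gamma^uz_f(t-u)Q_f(t-u)\Big\}.\tag{7}$$
Let $1+d(t)$ be the largest of the ratios $z_f(t)/z'_f(t)$ and their inverses. Put $\bar d(t)=\max_{0\le u<H}d(t-u)$ and
$$c=1+\bar d(t)+4\delta+4C_0z_+\gamma^t .$$
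By (7), $(T(t)-cT'(t))^+\le\gamma^tT(0)$.

Apply (6) in slot $t+1$. Its left side is at least $(c-1)/2-2\delta$, so $C_0(c-c_*)^+>\bar d(t)/2$. The same holds with the trajectories exchanged. Thus
$$d(t+1)\le\Big(1-\frac1{2C_0}\Big)\bar d(t)+C(\delta+\gamma^t).$$
Take $\vartheta\in(\gamma,1)$ with $\vartheta^H>1-1/(2C_0)$. Induction gives $d(t)\le C(\delta+\vartheta^t)$, and (7) completes the proof. □

For nonzero $x\in[0,\infty)^K$, let $\mu_x$ be the measure on pairs (class, channel path) that gives mass $x_k$ to class $k$, distributed according to its channel law.

A *level process* is a sequence $z(t)=\zeta(\Theta(t),\Theta(t-1),\dots)$, where $\zeta$ is measurable, bounded, and bounded away from zero. A permanent user facing it has throughput
$$T^z(t)=\max_{u\ge0,\,f}\gamma^uz_f(t-u)Q_f(t-u),\qquad m_k(z):=\mathbb E_kT^z(0).\tag{8}$$
We say that $z$ *clears* $x$ if, for every environment path and every $t$, the levels $z(t)$ clear $\mu_x$ with $a=\gamma T^z(t-1)$.

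**Proposition IV.2.** *Every $x$ is cleared by exactly one level process $z^x$. The functions $g_k(x):=m_k(z^x)$ are nonincreasing, are Lipschitz on the simplex $|x|=1$, and satisfy*
$$g_k(cx)=g_k(x)/c,\qquad qz_-\le|x|\,g_k(x)\le z_+ .$$

**Proof:** If $z$ clears $x$, then $z/c$ clears $cx$. So take $|x|=1$ and fix an environment path. Start at time $-n$ with $T=0$ and clear the slots in turn. By (4), $\int T\,d\mu_x\le F$ and the levels lie in $[z_-,z_+]$. By Lemma IV.1 they converge as $n\to\infty$, uniformly in the environment path, to a level process $z^x$.

The carried-over throughputs converge uniformly as well. Applying (6) in both directions, for each fixed $c>1$, shows that clearing levels are continuous under this convergence. Hence $z^x$ clears $x$.

Any clearing level process has $\int T\,d\mu_x\le F$, by iterating (4) from the remote past. Its levels therefore lie in $[z_-,z_+]$, and Lemma IV.1 gives uniqueness. Monotonicity follows by applying Lemma III.2 slot by slot in the construction.

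Finally, if $|x'|=1$, the trajectory of $x'$ has usages within $C|x-x'|$ of one under $\mu_x$. Lemma IV.1 gives $|z^x(t)-z^{x'}(t)|\le C|x-x'|$, so $g_k$ is Lipschitz. □

Thus $x_kg_k(x)$ is the throughput of class $k$ in a saturated cell with class proportions $x$. We compare it with the offered traffic.

**Proposition IV.3.** *There are a number $\rho>0$ and a vector $x^*>0$ with $|x^*|=1$ such that*
$$\sigma_k=\rho\,x_k^*g_k(x^*),\qquad k=1,\dots,K.\tag{9}$$
*The number $\rho$ is unique. For every $x>0$,*
$$\min_k\frac{\sigma_k}{x_kg_k(x)}\le\rho\le\max_k\frac{\sigma_k}{x_kg_k(x)}.$$

**Proof:** Let $\Psi_k(x)=\sigma_k/g_k(x)$. Brouwer's theorem, applied to $\Psi/|\Psi|$ on the simplex, gives (9).

The ratios in the last display are unchanged when $x$ is rescaled. Rescale so that $x\ge x^*$, with equality in some coordinate $k$. Monotonicity gives $\sigma_k/(x_kg_k(x))\ge\rho$. The other bound is symmetric, and the two bounds imply uniqueness. □

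**Definition 4.** *The number $\rho$ in (9) is the load of the scheduler.*

### B. Convergence towards processor sharing

Fix an integer $L$. Frame $j\ge0$ consists of slots $jL+1,\dots,(j+1)L$. Write $I_j,X_j,N_j$ for $I(jL),X(jL),N(jL)$. Let $S_{ij}$ be the amount of data delivered to user $i$ in frame $j$, and put
$$e_{ij}=\big|S_{ij}-\mathbf 1_{\{i\in I_j\}}Lg_{k(i)}(X_j)\big|,\qquad e_j=\sum_ie_{ij}.$$
The subtracted term is zero when $i\notin I_j$. We always have $e_j\le CL$.

The next theorem says that in a crowded cell each class-$k$ user is served at rate $g_k(X)$, up to a small total error. It is proved in Appendix A.

**Theorem IV.4.** *Given $\varepsilon,\Lambda_0,b_1>0$, there are integers $L$ and $n_0$ with the following property. Start the system with at most $\Lambda_0t_0$ newly arrived users, of given classes and of given sizes at most $b_1$. Then the probability that*
$$\sum_{j<J}e_j\mathbf 1_{\{N_j\ge n_0\}}\le\varepsilon JL\quad\text{for all }J\ge t_0/L\tag{10}$$
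*tends to one as $t_0\to\infty$, uniformly over these initial users.*

In particular, for the initially empty system, the inequality in (10) almost surely holds for all large $J$.

## V. STABILITY ANALYSIS

Different classes may be the most congested at different times. The following lemma shows that this costs only a constant factor.

**Lemma V.1.** *Let $\nu_1,\dots,\nu_K$ be probability densities on $\mathbb R$, and let $0<\rho<1$. Suppose that $u\ge0$ is bounded and measurable, $e\ge0$ is integrable, and*
$$u\le e+\rho\max_k(\nu_k*u).$$
*Then $\int u\le(1-\rho)^{-K}\int e$.*

**Proof:** The measure
$$G=\sum_{n_1,\dots,n_K\ge0}\rho^{n_1+\dots+n_K}\,\nu_1^{*n_1}*\cdots*\nu_K^{*n_K}$$
has mass $(1-\rho)^{-K}$. Since convolution is commutative, $G\ge\delta_0+\rho\,\nu_k*G$ for each $k$. Hence $h=G*e$ satisfies $h\ge e+\rho\max_k(\nu_k*h)$. The finite number $M=\sup(u-h)^+$ then satisfies $M\le\rho M$. So $u\le h$, and we integrate. □

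**Theorem V.2.** *In the model of Section II, the $\alpha$-fair scheduler is stable if $\rho<1$.*

**Proof:** Consider a sample path on which the almost sure statements used below hold, for countably many values of their parameters. Suppose that the number of empty times up to $t$ is $o(t)$ along some sequence $t\to\infty$. We take limits along this sequence and derive a contradiction.

*Step 1: the cell is nearly always crowded.* Fix $n$ and $\bar b$. Call time $s$ *small* if $N(s)<n$ and all users present have size at most $\bar b$. Put $t'=\lceil n(\bar b+F)/r\rceil$. If no user arrives in the $t'$ slots after a small time, the system is empty at their end.

Given the past, such a gap in arrivals has probability $e^{-\lambda t'}$. Apply the strong law for bounded martingale differences along each residue class modulo $t'$. It shows that there are only $o(t)$ small times.

By (5), the other times with $N(s)<n$ number at most
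$$Cn\sum_{t_i\le t}(1+B_i)\mathbf 1_{\{B_i>\bar b\}}.$$
Letting $\bar b\to\infty$, we obtain $\#\{s\le t:N(s)<n\}=o(t)$ for every $n$.

*Step 2: a change of time.* Fix $\varepsilon>0$ and take $L$ from Theorem IV.4. Put $g_k^*=g_k(x^*)$, and define the probability densities
$$\nu_k(w)=\frac{g_k^*\,\mathbb P_k(B>g_k^*w)}{\mathbb E_kB},\qquad w\ge0 .$$
Group the frames into blocks of $\ell$ frames. For $w\ge0$, let $G_{b,k}(w)$ count the class-$k$ users that arrive in block $b$ and have $B_i>g_k^*w$. Both functions are zero for $w<0$.

By (9), $\mathbb EG_{b,k}=\ell L\rho x_k^*\nu_k$. By the law of large numbers and dominated convergence, we can fix $\ell$ so that
$$\mathbb E\int|G_{b,k}-\mathbb EG_{b,k}|\le\varepsilon\ell L.\tag{11}$$

Let $J$ be the largest multiple of $\ell$ with $JL\le t$. Put
$$u_j=\max\Big\{1,\max_k\frac{X_k(jL)}{x_k^*}\Big\},\qquad v_j=\sum_{l<j}\frac L{u_l},\qquad d_i=\sum_{j<J}e_{ij}.$$
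Step 1 and (10) give $v_J=o(J)$ and, eventually, $\sum_id_i\le2\varepsilon JL$.

For $v\in[v_j,v_{j+1})$ with $j<J$, set $u(v)=u_j$ and $Y_k(v)=X_k(jL)$. Set both to zero elsewhere. Each frame contributes $L$ to the integral of $u$, so $\int u=JL$.

*Step 3: a convolution inequality.* Since $X_j\le u_jx^*$, we have $g_k(X_j)\ge g_k^*/u_j$ whenever $N_j>0$. A class-$k$ user is therefore counted in $Y_k$ on an interval that starts at $v_{\lceil t_i/L\rceil}$ and has length
$$\sum_{j<J:\,i\in I_j}\frac L{u_j}\le\frac{B_i+d_i}{g_k^*}.$$

Write $\phi\lesssim\psi$ if eventually $\int(\phi-\psi)^+\le C\varepsilon JL$, with $C$ independent of $\varepsilon$, $L$ and $\ell$. Summing over class-$k$ users with $t_i\le JL$, and over blocks $b<J/\ell$, we claim that
$$\begin{aligned}
Y_k(v)&\lesssim\sum_i\mathbf 1\{0\le v-v_{\lceil t_i/L\rceil}<B_i/g_k^*\}\\
&\lesssim\sum_bG_{b,k}(v-v_{b\ell})\\
&\lesssim\rho x_k^*\sum_b\ell L\,\nu_k(v-v_{b\ell})\\
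&\lesssim\rho x_k^*(\nu_k*u)(v).
\end{aligned}$$
The first relation follows from the bound on $\sum_id_i$. The third follows from (11) and the strong law over blocks.

For the other two, let $l_b=v_{(b+1)\ell}-v_{b\ell}$. Then $l_b\le\ell L$ and $\sum_bl_b=o(J)$. In the second relation, each user of block $b$ causes an error of at most $2l_b$. The squared arrival counts of the blocks sum to $O(J)$, so the total error is $o(J)$ by Cauchy–Schwarz.

In the fourth relation, $u$ has integral $\ell L$ over each block. Shifting $\nu_k$ by at most $l_b$ changes it by at most $2\nu_k(0)l_b$ in $L^1$, since it is nonincreasing on $[0,\infty)$. This error also totals $o(J)$, which proves the claim.

Now $u\le\mathbf 1_{[0,v_J)}+\max_kY_k/x_k^*$. Hence $u\le e+\rho\max_k(\nu_k*u)$ for some $e\ge0$ with $\int e\le C\varepsilon JL$. Lemma V.1 gives
$$JL\le(1-\rho)^{-K}C\varepsilon JL,$$
which is false for small $\varepsilon$. □

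The converse comes with the growth rates. Its proof is in Appendix B.

**Theorem V.3.** *In the model of Section II, suppose that $\rho>1$. Then $X(t)/t$ converges almost surely to the unique vector $x>0$ that satisfies*
$$x_k=\Phi_k(x):=\lambda_k\,\mathbb E_k\big[1-e^{-B/g_k(x)}\big],\qquad k=1,\dots,K.\tag{12}$$
*In particular, the system is unstable.*

**Remark 2 (Insensitivity).** The threshold does not depend on $T^0$, and it depends on the size distributions only through their means. The growth rates depend on the full size distributions.

## VI. EXPLICIT CONDITIONS AND THE ROLE OF THE WINDOW

Suppose first that there is no common environment. A level process is then a constant vector $z$. For a given splitting of ties, let $w_{k,f}(z)=\mathbb E_ky_f(0)$. The load is determined by the $F$ equations
$$\sum_k\sigma_k\frac{w_{k,f}(z)}{m_k(z)}=\rho,\qquad f=1,\dots,F.\tag{13}$$
Indeed, (13) says that $z$ clears the population $x_k=\sigma_k/(\rho m_k(z))$, which is (9) up to scaling. So a solution exists, and every solution has the same $\rho$.

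**Corollary VI.1.** *Suppose that there is no common environment and that each class's channel law is invariant under permutations of the subbands. Put*
$$R(t)=\max_fR_f(t),\qquad M(t)=\max_{u\ge0}\gamma^uR(t-u)^{1/\alpha},\qquad\Delta=M(0)-\gamma M(-1).$$
*Then*
$$\rho=\sum_k\frac{\sigma_k}{\kappa_k},\qquad\kappa_k=F\,\frac{\mathbb E_k\Delta}{\mathbb E_k[\Delta/R(0)]}.\tag{14}$$

**Proof:** Take $z=(1,\dots,1)$ and split ties equally. Then $T^z=M$, and stationarity gives $m_k=\mathbb E_k\Delta/\beta$. A user's fractions add up to $\Delta/(\beta R(0))$. By symmetry, $w_{k,f}=\mathbb E_k[\Delta/R(0)]/(\beta F)$. Substitute in (13). □

Thus $\kappa_k/F$ is a harmonic mean of the rates at which the channel sets a discounted record. It is below the peak rate exactly when such records occur at lower rates with positive probability. This is the case whenever $R$ can remain at one non-peak value for arbitrarily many slots.

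**Corollary VI.2.** *In Corollary VI.1, take $\alpha=F=1$ and $\gamma=e^{-h/\tau}$. Suppose that the class-$k$ rates are samples, at spacing $h$, of a stationary mixing process $R_k$ with continuous paths in $[r,1]$. Then*
$$\lim_{h\to0}\kappa_k=\mathbb E\Big[\sup_{s\ge0}e^{-s/\tau}R_k(-s)\Big].$$

**Proof:** By continuity, $\mathbb E_k\Delta/\beta=\mathbb E_kM(0)$ tends to the right side. It remains to show that $\mathbb E_k[\Delta/R(0)]/\beta\to1$.

Put $W_t=\log\big(M(t)/(\gamma M(t-1))\big)\ge0$. Then $\mathbb E_kW_0=h/\tau$ and $\Delta/R(0)=1-e^{-W_0}$. Over $\lfloor1/h\rfloor$ slots, the sum of the $W_t$ is at most $1/\tau+\log(1/r)$. Their maximum tends to zero by continuity of the paths. Bounded convergence and stationarity give $\mathbb E_kW_0^2=o(h)$. Hence $\mathbb E_k[1-e^{-W_0}]\sim h/\tau\sim\beta$. □

We return to the general model. Let $\hat R_{k,f}(\theta)$ be the essential supremum of a class-$k$ rate on subband $f$ in environment $\theta$. Let $\rho_{\min}$ be the smallest $\rho'$ for which there are shares $\pi_{k,f}(\theta)\ge0$ with $\sum_k\pi_{k,f}(\theta)\le1$ and
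$$\sigma_k\le\rho'\,\mathbb E\sum_f\hat R_{k,f}(\Theta(0))\,\pi_{k,f}(\Theta(0))\quad\text{for all }k.$$
No policy can carry the traffic if $\rho_{\min}>1$. For one band and no common environment, $\rho_{\min}<1$ has the form of the maximum stability condition of [1].

**Proposition VI.3.** *For every $\alpha$, we have $\rho\ge\rho_{\min}$, and $\rho\to\rho_{\min}$ as $\beta\to0$ with the channel laws fixed.*

**Proof:** Consider the saturated system $x^*$, and write $D(t)=(T(t)-\gamma T(t-1))/\beta$. It gives class $k$ the throughput $x_k^*\mathbb E_kD(0)=\sigma_k/\rho$, using rates no higher than the peaks. Hence $\rho\ge\rho_{\min}$.

By (8), the throughputs of any two users differ by a factor of at most $1/q$. Also $rF\le\int T\,d\mu_{x^*}\le F$. So $qrF\le T\le F/q$, uniformly in $\beta$.

Put $h_k=\mathbb E_kT(0)^{-\alpha}$. Stationarity and concavity give
$$0=\mathbb E_k[U(T(0))-U(T(-1))]\ge\beta\,\mathbb E_k\big[T(0)^{-\alpha}(D(0)-T(-1))\big].$$
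We have $T(-1)\le T(0)/\gamma$, and the covariance of $T(0)$ and $T(0)^{-\alpha}$ is nonpositive. With (2), clearing and (9), this yields
$$\mathbb E\sum_fp_f(0)=\sum_kx_k^*\,\mathbb E_k[D(0)T(0)^{-\alpha}]\le\frac1{\gamma\rho}\sum_k\sigma_kh_k.\tag{15}$$

Fix $\varepsilon\in(0,1/2)$ and shares $\pi$ that attain $\rho_{\min}$. Give each class unit mass. Spread its share of subband $f$ evenly over those of its users whose rate is at least $(1-\varepsilon)\hat R_{k,f}(\Theta(t))$. The resulting allocation $\tilde D(t)$ is bounded and stationary, does not depend on $\beta$, and has $\mathbb E_k\tilde D(0)\ge(1-\varepsilon)\sigma_k/\rho_{\min}$.

Use $p_f\ge R_fT^{-\alpha}$, and $T(t)\le\gamma^{-\ell}T(\ell)$ for $1\le t\le\ell$. These give
$$\mathbb E\sum_fp_f(0)\ge\sum_k\mathbb E_k[\tilde D(0)T(0)^{-\alpha}]\ge\gamma^{\alpha\ell}\sum_k\mathbb E_k\Big[T(\ell)^{-\alpha}\,\frac1\ell\sum_{t=1}^\ell\tilde D(t)\Big].$$
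By the mean ergodic theorem and the uniform bounds on $T$, we can choose $\ell$, independently of $\beta$, so that the last sum is at least $(1-2\varepsilon)\sum_k\sigma_kh_k/\rho_{\min}$. Comparison with (15) gives
$$(1-2\varepsilon)\gamma^{1+\alpha\ell}\rho\le\rho_{\min}.$$
Let $\beta\to0$ and then $\varepsilon\to0$. □

## VII. NUMERICAL EXAMPLES

We evaluate the load of PF in two cases without a common environment. The values come from the formulas above.

*a) Window and fading speed:* Take one band and a two-state Markov channel. The rate is $1$ with stationary probability $p$, and $r$ otherwise. Suppose that $\gamma^n=r$ for an integer $n$. If $A$ is the number of slots since the rate was last $1$, then $M=\max\{\gamma^A,r\}$. The low rate is used exactly when $A>n$, and then $\Delta=\beta r$. So (14) gives
$$\kappa=\frac{\mathbb EM}{\mathbb EM+(1-r)\mathbb P(A>n)}.$$
Let the slots shrink while the ratio $u$ of the window to the mean low-rate period stays fixed. Since these periods are geometric,
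$$\mathbb EM\to p+(1-p)\frac{u+r^{1+u}}{1+u},\qquad\mathbb P(A>n)\to(1-p)r^u .$$
Table I shows the result for $p=1/5$ and $r=1/4$. Time-scale separation predicts capacity $1$ in every column. Equal sharing of the slot has capacity $0.4$.

| $u$ | 1/4 | 1/2 | 1 | 2 | 4 |
|---|---|---|---|---|---|
| Capacity $\kappa$ | 0.527 | 0.640 | 0.806 | 0.952 | 0.997 |

TABLE I. Capacity of PF on a two-state channel.

*b) A non-convex stability region:* Take two subbands and any $\beta$. A class-1 user has rates $(1,1/20)$ with probability $1/4$, and $(1/20,1/4)$ otherwise. Its state is redrawn in each slot with a small probability $\epsilon$. Class 2 has constant rates $(1,1)$.

For $1/20<z_1/z_2<5$, a class-1 user takes subband 1 in its first state and subband 2 in its second. In this range $w_{1,f}$ is continuous in $z$, and as $\epsilon\to0$,
$$(w_{1,1},w_{1,2})\to\Big(\frac{z_1}4,\frac{3z_2}4\Big),\qquad m_1\to\frac{z_1}4+\frac{3z_2}{16}.$$
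For small $\epsilon$, class 1 alone is therefore cleared at a ratio $z_1/z_2$ near $3$, and has capacity $5/4$. Class 2 alone has capacity $2$.

Now offer half of each capacity, $\sigma=(5/8,1)$. At $z=(1,1)$, the loads that class 1 puts on the two subbands tend to $(5/14,15/14)$. Class 2 is tied and can split its unit load to equalize them. By (13), $\rho\to17/14$.

Thus, for small $\epsilon$, either class alone is stable at 90% of its capacity, but the two together are unstable at 45% each.

## VIII. CONCLUSION

We have determined the stability threshold and the overload growth rates of $\alpha$-fair scheduling on divisible subbands, for every averaging window. The threshold is insensitive to the size distributions but depends on the temporal structure of the fading. The maximum stability predicted by time-scale separation is its long-window limit. Our proofs do not cover the critical load $\rho=1$, rates that can vanish, or subbands that must be assigned whole.

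## APPENDIX A: PROOF OF THEOREM IV.4

Fix $\eta\in(0,1/2)$ and put $\Lambda=\Lambda_0+\lambda+1$. We prove (10) with $C\eta$ in place of $\varepsilon$, where $C$ does not depend on $\eta$ or $L$.

*Reference trajectories:* Take a finite $\eta$-net of the simplex. For each $x$ in the net and each environment word $\theta\in\mathcal E^L$, start $\mu_x$ from $T=0$ and clear slots $1,\dots,L$. This gives $y_f^{x,\theta}(t)$ and $T^{x,\theta}(t)$ as functions of a user's class $k$ and channel path. Put
$$\chi^{x,\theta}=\Big|\frac1L\sum_{t=1}^LT^{x,\theta}(t)-g_k(x)\Big|.$$
Let $\mathcal H$ be the finite family of all the functions $y_f^{x,\theta}(t)$ and $\chi^{x,\theta}$. We divide them by a constant $C$ so that they take values in $[0,1]$.

Let $\psi_j$ be the sum, over the net and the classes, of the means $\mathbb E_k\chi^{x,\theta}$, evaluated at the word $\theta$ of frame $j$. By Lemma IV.1 and (7), $T^{x,\theta}(t)$ is within $C\vartheta^t$ of the stationary throughput (8). The pair $(\Theta,\xi)$ is mixing, hence ergodic, so $\mathbb E\psi_0\to0$ as $L\to\infty$. Fix $L\ge2$ such that
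$$\mathbb E\psi_0<\eta,\qquad\log L\le\eta L,\qquad F+\Lambda L/\beta\le\eta L^2 .$$

For $\varphi\in\mathcal H$, let $\bar\varphi_{ij}$ be $\varphi(k(i),\xi_i(jL+\cdot))$ minus its class mean. Call frame $j$ *regular* if $N_j>0$ and:

1. there are at most $\eta N_j$ arrivals and departures in the frame;
2. $\sum_{i\in I_j}T_i(jL)\le L^2$;
3. $|\sum_{i\in I_j}\bar\varphi_{ij}|\le\eta N_j$ for every $\varphi\in\mathcal H$.

*Regular frames:* We claim that a regular frame satisfies
$$e_j\le CL(\eta+\psi_j).\tag{16}$$
Count time from the start of the frame, and put $n=N_j$. Let $P$ be the set of users of $I_j$ that are still present at its end. Then $|P|\ge n/2$, and at most $2n$ users share any slot.

By condition 2, $\sum_{i\in P}T_i(t)\le F+1$ for $t\ge t_*:=\lceil2\beta^{-1}\log L\rceil$. The first $t_*$ slots contribute at most $C\eta L$ to the error. In later slots, (3) and (4) give $nz_f(t)\in[z_-,z_+]$. Each user then takes at most $C/n$ of any subband, so the users outside $P$ together take at most $C\eta$.

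Give each user in $P$ mass $1/n$. From time $t_*$ on, the variables $nz$, $ny_i$, $nT_i$ form a trajectory with usages within $C\eta$ of one.

For a second trajectory, choose $x$ in the net within $\eta$ of $X_j/n$. Evaluate its reference trajectory on the channels of the users in $P$. By conditions 1 and 3, its usages are also within $C\eta$ of one. Lemma IV.1 gives
$$\sum_{t=t_*+1}^L\ \sum_{i\in P}\Big|T_i(t)-\frac1nT_i^{x,\theta}(t)\Big|\le C\eta L+C.$$

By (1), replacing the service of the users in $P$ by their summed throughputs causes a total error of at most $C$. By condition 3 for $\chi^{x,\theta}$, replacing $n^{-1}\sum_tT_i^{x,\theta}(t)$ by $Lg_{k(i)}(x)/n$ causes a total error of at most $L(\psi_j+C\eta)$. Finally, $|g_k(x)/n-g_k(X_j)|\le C\eta/n$, and $I_j\setminus P$ has at most $\eta n$ users. This proves (16).

*Frames that violate condition 1 or 2:* Put $\delta=\eta^2/|\mathcal H|$. Since sizes have finite mean, we can fix $b\ge b_1$ so that the following hold for all $J\ge t_0/L$, with probability tending to one as $t_0\to\infty$:

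- at most $\Lambda JL$ users have entered by time $JL$;
- the right sides of (5), summed over those of them with $B_i>b$, total at most $\delta J$;
- $\sum_{j<J}\psi_j\le\eta J$.

The last statement uses the ergodic theorem for the words of the mixing process $\Theta$. Condition on arrivals, sizes and an environment with these properties. The channel processes remain independent and keep their laws. Fix $J\ge t_0/L$.

There are at most $2\Lambda JL$ arrivals and departures by time $JL$. Among frames with $N_j\ge n_0$, at most $2\Lambda JL/(\eta n_0)$ therefore violate condition 1. This is at most $\eta J$ for large $n_0$.

Next, $\sum_{i\in I_j}T_i(jL)\le F+\sum_{t_i\le jL}\gamma^{jL-t_i}$. The sum of these bounds over $j<J$ is at most $(F+\Lambda L/\beta)J$. So at most $\eta J$ frames violate condition 2.

*Frames that violate condition 3:* The set $I_j$ depends on the channels, so the law of large numbers does not apply to it directly. Fix $\varphi\in\mathcal H$. If $N_j\ge n_0$, let $h_j=\pm1/N_j$, with the sign of $\sum_{i\in I_j}\bar\varphi_{ij}$. Otherwise let $h_j=0$. The number of frames with $N_j\ge n_0$ that violate condition 3 for $\varphi$ is at most
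$$\frac1\eta\sum_i\ \sum_{j<J:\,i\in I_j}h_j\bar\varphi_{ij}.\tag{17}$$
Users with $B_i>b$ contribute at most $\delta J$ to the double sum. For any other user, the inner sum runs over an interval that starts at $j_i=\lceil t_i/L\rceil$. By (5), $\sum|h_j|\le b':=C(1+b)$ on this interval.

The sequence $(0,N_0,\dots,N_{J-1})$ has total variation at most $2\Lambda JL$. Counting the sizes and signs of its increments, and the signs of the $h_j$, shows that $(h_j)_{j<J}$ lies in a deterministic set of at most $e^{\Gamma J}$ sequences. Here $\Gamma$ depends only on $\Lambda$ and $L$.

Fix one sequence $h$ in this set, and define
$$Z_i=\max\Big\{\Big|\sum_{j=j_i}^dh_j\bar\varphi_{ij}\Big|:\ d<J,\ \sum_{j=j_i}^d|h_j|\le b'\Big\},$$
with empty sums equal to zero. The $Z_i$ are independent and lie in $[0,b']$.

We claim that $\mathbb EZ_i\to0$ as $n_0\to\infty$, uniformly in $i$, $J$ and $h$. Fix $u>0$ and let $n_0\ge1/u$. Cut the admissible range of indices into at most $b'/u+1$ consecutive pieces, each with $\sum|h_j|\le2u$. Then $Z_i$ is at most $2u$ plus the sum of the absolute values of the sums over the pieces. For any $\ell$, the sum over a piece has mean zero and variance at most
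$$2u\Big[\frac{2\ell+1}{n_0}+2u\max_k\sup_{d>\ell}\big|\mathrm{Cov}_k(\bar\varphi_{i0},\bar\varphi_{id})\big|\Big].$$
Let $n_0\to\infty$, then $\ell\to\infty$ using mixing, and then $u\to0$. This proves the claim.

Put $s=(\Gamma+2)/\delta$. By convexity, $\mathbb Ee^{sZ_i}\le1+e^{sb'}\mathbb EZ_i/b'$. For large $n_0$, this is at most $e^{1/(\Lambda L)}$. Hence
$$\mathbb P\Big(\sum_iZ_i>\delta J\Big)\le e^{-s\delta J+J}=e^{-(\Gamma+1)J}.$$

Take a union bound over $h$, over $\varphi$, and over $J\ge t_0/L$. The exceptional probability is at most $|\mathcal H|\sum_{J\ge t_0/L}e^{-J}$, which tends to zero. Outside this event, (17) is at most $2\delta J/\eta$ for each $\varphi$. So at most $2\eta J$ frames with $N_j\ge n_0$ violate condition 3.

In total, at most $4\eta J$ frames with $N_j\ge n_0$ are not regular, and each has $e_j\le CL$. Together with (16), this proves the theorem. □

## APPENDIX B: PROOF OF THEOREM V.3

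*The fixed-point equation:* On positive vectors, $\Phi$ is continuous and nondecreasing, and $\Phi(cx)<c\Phi(x)$ for $c>1$. Consequently, for $x,x'>0$,
$$x\le\Phi(x)\ \text{ and }\ x'\ge\Phi(x')\quad\Longrightarrow\quad x\le x'.\tag{18}$$
Indeed, if $c=\max_kx_k/x'_k>1$, then $x\le\Phi(cx')<cx'$, which contradicts the choice of $c$. In particular, (12) has at most one positive solution.

*A counting estimate:* Fix $x>0$, $\varepsilon\in(0,1)$ and $L$. Let $A_k^\pm(t)$ count the class-$k$ users with $\varepsilon t\le t_i\le t$ and
$$B_i>g_k(x)\log(t/t_i)\mp2\sqrt\varepsilon .$$
By the strong law, $A_k^\pm(t)/t$ converges almost surely to
$$\lambda_k\int_\varepsilon^1\mathbb P_k\big(B>g_k(x)\log(1/s)\mp2\sqrt\varepsilon\big)\,ds .$$
Both limits tend to $\Phi_k(x)$ as $\varepsilon\to0$.

Let $t=JL$, and suppose that $\sum_{j<J}e_j\le\varepsilon t$. Then all but $\sqrt\varepsilon\,t$ users have $\sum_{j<J}e_{ij}\le\sqrt\varepsilon$. Also, uniformly over $t_i\in[\varepsilon t,t]$,
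$$\sum_{t_i/L\le j<J}Lg_k(jLx)=g_k(x)\log(t/t_i)+o(1).$$
Since $g_k$ is nonincreasing, the following implications hold for $t$ beyond a deterministic bound:
$$X_j\ge jLx\ \text{ for }\varepsilon J\le j<J\ \Longrightarrow\ X_k(t)\ge A_k^-(t)-\sqrt\varepsilon\,t,\tag{19}$$
$$X_j\le jLx\ \text{ for }\varepsilon J\le j<J\ \Longrightarrow\ X_k(t)\le A_k^+(t)+\sqrt\varepsilon\,t+\#\{i:t_i<\varepsilon t\}.\tag{20}$$
In (19), a non-exceptional user counted in $A_k^-$ cannot have finished. In (20), a non-exceptional user with $t_i\ge\varepsilon t$ that is still present must be counted in $A_k^+$.

*Linear growth with positive probability:* By (9), $\Phi(cx^*)/c\to\rho x^*$ as $c\to0$. Since $\rho>1$, we can fix $x=cx^*$ with $\Phi(x)>x$. Choose $\varepsilon$ so that $\lim_tA_k^-(t)/t>x_k+\sqrt\varepsilon$ for all $k$. Choose $0<b_0<b_1$ with $\mathbb P_k(b_0\le B\le b_1)>0$ for all $k$.

Start the system with $\lceil t_0(x_k+F/b_0)\rceil$ users of each class $k$, all with sizes in $[b_0,b_1]$. At most $Ft_0/b_0$ of them leave by time $t_0$. So $X(t)\ge t_0x$ for $t\le t_0$.

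Take $L$ and $n_0$ from Theorem IV.4, with $\Lambda_0=|x|+KF/b_0+K$. Take $t_0$ large, with $t_0|x|\ge n_0$. With probability at least $1/2$, (10) holds and
$$A_k^-(t)\ge(x_k+\sqrt\varepsilon)t\quad\text{for all }k\text{ and all }t\ge t_0 .$$
On this event, induction gives $X_J\ge\max\{JL,t_0\}\,x$ for all $J$. Indeed, the induction hypothesis removes the indicators in (10), and then (19) applies.

The arrivals at time 1 form such an initial batch with positive probability. The number of arrivals in the frame containing $t$ is $o(t)$, so the bound extends between frame boundaries. Hence the initially empty system has $\liminf_tX(t)/t\ge x$ with positive probability.

*Almost sure convergence:* For $s\ge0$, consider the system fed only by the arrivals after time $s$, and let $\mathcal G_s$ be the event that it has $\liminf_tX(t)/t\ge x$. Record each user's channel relative to its arrival time. The marked arrival batches are then i.i.d. and independent of the mixing process $\Theta$. The indicators of the $\mathcal G_s$ therefore form a stationary ergodic sequence, and almost surely some $\mathcal G_s$ occurs. By Corollary III.3, the original system has $\liminf_tX(t)/t\ge x$ almost surely.

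In particular, $N(t)\to\infty$. Theorem IV.4 now gives, for each $\varepsilon$, an $L$ such that $\sum_{j<J}e_j\le\varepsilon JL$ for all large $J$.

Let $\underline x$ and $\overline x$ be the coordinatewise lower and upper limits of $X(t)/t$. Both are positive and finite. Apply (19) with positive rational $x<\underline x$, and (20) with rational $x>\overline x$. Letting $\varepsilon\to0$ and using continuity gives
$$\underline x\ge\Phi(\underline x),\qquad\overline x\le\Phi(\overline x).$$
By (18), $\overline x\le\underline x$. The limit therefore exists and solves (12). □
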